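# Hardness of Monotone Convex Relaxations of the Traveling Salesman Problem That Dominate One Branching Step

Claude

*Autonomous unpublished manuscript*

## Abstract

The Held-Karp bound for the Traveling Salesman Problem (TSP) is monotone: under the triangle inequality, deleting a node never increases it. We prove a limit on how far the bound can be strengthened while keeping this property.

Call a convex relaxation *strong* if it dominates the bound obtained by branching on a single edge of the fractional 2-matching LP. In the asymmetric case, the assignment LP with 2-cycle constraints is used instead. One round of lift-and-project makes the Subtour LP strong. In the symmetric case, so does adding the 2-matching inequalities.

For every set partitioning system we construct a TSP instance of polynomial size with costs 1 and 2. The Held-Karp solutions that use only edges of cost 1 form a copy of the linear relaxation of the system. For *every* strong monotone convex relaxation, the corresponding solutions form a copy of its integer hull.

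Consequently, in both the symmetric and the asymmetric case, every strong monotone convex relaxation is NP-hard to evaluate exactly. With no complexity assumption, for infinitely many node counts $N$, its linear formulations have size $2^{\Omega(N^{1/4})}$ and its semidefinite formulations have size $2^{\Omega(N^{1/26})}$.

# Chapter 1. Introduction

## 1.1 General Background

When costs obey the triangle inequality, a tour can skip a node at no extra cost. The optimal tour length therefore cannot increase when a node is deleted. A lower bound on the tour length need not behave this way. For example, the cost of a minimum 2-factor drops to zero if every node is replaced by three copies of itself.

The bound of Held and Karp [9], which equals the value of the Subtour LP, does behave this way. In the symmetric case this was proved by Shmoys and Williamson [16], and independently by Goemans and Bertsimas [7]. Williamson's thesis [18] also proves the asymmetric case, and puts both results to use. Monotonicity lets a matching or an assignment on a subset of the nodes be charged to the bound for the whole instance. This gives Wolsey's guarantee of $2/3$ [19] in the symmetric case and a guarantee of $1/\lceil\log n\rceil$ in the asymmetric case.

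Many polynomial-time bounds improve on that of Held and Karp, and it would be useful to have one that supports the same arguments. One might start from a standard strengthening and add further constraints until monotonicity is restored. We show that, for the most familiar starting points, every way of doing so produces an NP-hard bound.

The earlier negative results that we know concern particular relaxations. Gutekunst and Williamson [8] show that a certain semidefinite relaxation is not monotone. Theis [17] studies the related parsimonious property of [7], and describes relaxations that lack it, due to Letchford and to Oswald, Reinelt and Theis.

On the side of complexity, Fiorini et al. [5] find a face of the TSP polytope that projects onto the correlation polytope. Avis and Tiwary [1] prove an exponential lower bound on linear formulations of the comb relaxation. Finet and Drouin-Touchette [4] prove that optimizing over that relaxation is NP-hard, and they point out that such hardness does not automatically pass to stronger relaxations. Our lower bounds apply to all monotone relaxations above a fixed polynomial-time bound, whatever constraints define them.

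## 1.2 Monotone Relaxations

We treat the symmetric and asymmetric cases together where possible, and "edge" then also means "arc". A cost vector $c$ is *metric* if it is non-negative and $c_{ij}\le c_{ik}+c_{kj}$ for all distinct $i,j,k$.

A *relaxation* $P$ assigns to each node set $V$ with $|V|\ge3$ a closed convex set $P(V)$ of non-negative edge vectors that contains every tour. Its value is
$$f_P(V,c)=\inf\{c\cdot x : x\in P(V)\}.$$
The set $P(V)$ does not depend on $c$. It need not be a polyhedron, and it need not satisfy the degree equations. We call $P$ *monotone* if $f_P(V-v,c)\le f_P(V,c)$ whenever $|V|\ge4$, $v\in V$, and $c$ is metric.

In the symmetric case, let $F(V)$ be the fractional 2-matching polytope:
$$\sum_{j\ne i}x_{ij}=2\quad(i\in V),\qquad 0\le x\le 1. \tag{1.1}$$
In the asymmetric case, an *assignment vector* is a non-negative vector on the ordered pairs of distinct nodes in which every node has indegree 1 and outdegree 1. Here we let $F(V)$ be the set of assignment vectors satisfying
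$$x_{ij}+x_{ji}\le1\quad(i\ne j). \tag{1.2}$$
In both cases $F(V)$ contains the feasible region of the Subtour LP.

For an edge $e$, let $F_e(V)$ be the convex hull of the points of $F(V)$ with $x_e\in\{0,1\}$. The best bound obtainable by branching once is
$$\mathcal{BR}(V,c)=\max_e\ \min\{c\cdot x: x\in F_e(V)\}.$$
It can be computed by solving two small linear programs per edge. We call $P$ *strong* if $f_P(V,c)\ge\mathcal{BR}(V,c)$ for every $V$ and every metric $c$.

One round of the lift-and-project procedures of [2], [14] or [15], applied to the Subtour LP, gives a set contained in every $F_e(V)$. The result is therefore strong. In the symmetric case every 2-factor lies in every $F_e(V)$, so any relaxation that dominates the minimum 2-factor is strong. By Edmonds' theorem [3], this includes every relaxation that imposes (1.1) and the 2-matching inequalities.

Let $A$ be a 0/1 matrix with no zero row or column, and put
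$$Q(A)=\{y\ge0: Ay=\mathbf 1\},\qquad Q_I(A)=\operatorname{conv}\{y\in Q(A): y\text{ integral}\}.$$
Our main result, Theorem 3.3.2 and its symmetric counterpart Theorem 4.2.1, is that every strong monotone relaxation has a face affinely isomorphic to $Q_I(A)$ on polynomially many nodes. The corresponding face of the Subtour LP is $Q(A)$.

The idea is as follows. Monotonicity forces a fractional solution to say, whenever a node is deleted, how the edges at that node are paired. If two edges represent events, the value of their shortcut acts like the probability that both occur. By choosing each deletion after seeing the result of the previous one, we build an edge of positive value that represents a setting of all the variables. One branching step on that edge shows that the setting is feasible. This resembles the sequential convexification used in [2], with node deletions doing the work of the repeated rounds.

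Chapter 2 derives the pairing of edges from monotonicity. Chapters 3 and 4 prove the main result in the asymmetric and symmetric cases. Chapter 5 deduces the lower bounds, and shows that a strong monotone relaxation need not be exact on every instance.

# Chapter 2. Solutions of a Strong Monotone Relaxation

The lemmas of this chapter hold in both cases. Let $P^\circ(V)$ be the set of points of $P(V)$ that satisfy the degree equations.

## 2.1 Branching on an Edge

**Lemma 2.1.1** *Let $P$ be strong.*

(a) *In each $x\in P(V)$, every degree is at least its value in a tour.*

(b) *$P^\circ(V)\subseteq F(V)$.*

(c) *If $x\in P^\circ(V)$ and $x_e>0$, there is a point $w\in F(V)$ with $w_e=1$ at which every constraint of $F(V)$ that is tight at $x$ is also tight.*

**Proof:** The indicator vector of the edges at a node is metric. So are the indicator vectors of the arcs entering a node and of the arcs leaving it. Applying $f_P\ge\mathcal{BR}$ to these costs gives (a).

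Suppose that $x\in P^\circ(V)$ lies outside $F_e(V)$. Choose $c$ with $c\cdot x<\min\{c\cdot w:w\in F_e(V)\}$. All these vectors have coordinate sum $|V|$, so adding a constant to every cost preserves the inequality. A large constant makes $c$ metric, which contradicts $f_P\ge\mathcal{BR}$. Hence $x\in F_e(V)$, and (b) follows.

For (c), write $x$ as a convex combination of points of $F(V)$ that are integral on $e$. One point with positive weight has value 1 on $e$, and we take it as $w$. ∎

## 2.2 Shortcutting a Node

For distinct nodes $i,k,j$, let $\tau_{ikj}$ be the vector with entry $+1$ on $(i,k)$ and $(k,j)$, entry $-1$ on $(i,j)$, and zeros elsewhere. A *shortcut of $x$ at $v$* is a vector
$$x'=x-\sum_{i,j}\lambda_{ij}\tau_{ivj},\qquad \lambda\ge0,$$
that vanishes on all edges at $v$. We regard it as a vector on $V-v$. This is the fractional form of the splitting-off operation of Lovász [13].

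Closure under shortcuts implies monotonicity. We need a converse. The proof uses the dual of the metric cone, whose role for the graphical TSP polyhedron is described by Theis [17].

**Lemma 2.2.1** *Let $P$ be strong and monotone, and let $|V|\ge4$. For every $x\in P^\circ(V)$ and $v\in V$, some shortcut of $x$ at $v$ lies in $P^\circ(V-v)$.*

**Proof:** Let $C$ be the cone generated by the unit vectors and all the vectors $\tau_{ikj}$. A cost vector is non-negative on $C$ exactly when it is metric. Extend the points of $P(V-v)$ by zeros, and let $K=P(V-v)+C$.

The set $K$ is convex, and it is also closed. Indeed, each generator of $C$ has coordinate sum 1, and $P(V-v)$ is non-negative. Along a convergent sequence in $K$, the points of $P(V-v)$ and the coefficients of the generators are therefore bounded, and we can pass to a subsequence on which they converge.

If $x\notin K$, some $c$ satisfies $c\cdot x<\inf_{z\in K} c\cdot z$. The infimum is then finite, so $c$ is metric. This gives $f_P(V,c)\le c\cdot x<f_P(V-v,c)$, contrary to monotonicity.

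Thus $x=x'+t$ with $x'\in P(V-v)$ and $t\in C$. The vector $\tau_{ikj}$ has positive degree at $k$ and zero degrees elsewhere. Each unit vector has positive degree at some node other than $v$. By Lemma 2.1.1(a), $x'$ already accounts for the full degree of $x$ at each node of $V-v$. Hence $t$ uses only the generators $\tau_{ivj}$, and $x'$ satisfies the degree equations. ∎

# Chapter 3. The Asymmetric Case

## 3.1 Construction of the Instance

Let $A$ have $n$ rows and $\nu$ non-zero entries. Let $S_i$ be the set of columns with a 1 in row $i$. We build a digraph $D$ in two stages: a skeleton in which many independent choices are made, and links that force the choices to agree.

**Cells.** There are $n$ *blocks*. Block $j$ consists of the *cells* $(j,0),(j,1),\dots,(j,n)$. Cell $(j,0)$ *offers* the columns in $S_j$, and cell $(j,i)$ with $i\ge1$ offers those in $S_i$. We also number the cells $1,\dots,L$ in lexicographic order, where $L=n(n+1)$.

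**The skeleton.** Arrange some nodes, called *posts*, in a cyclic order. A *slot* is an ordered pair of consecutive posts. The first $L$ slots are $(v_0,v_1),\dots,(v_{L-1},v_L)$, and $(v_{\ell-1},v_\ell)$ is the *main slot* of cell $\ell$. The remaining slots lead from $v_L$ back to $v_0$. They consist of one *side slot* $(\ell,s)$ for each cell $\ell$ and each column $s$ that it offers.

Cell $\ell$ has the following further nodes, called *tokens*:

- for each offered column $s$, a token $z_{\ell,s}$ that fits the main slot of $\ell$ and the side slot $(\ell,s)$;
- a token $h_\ell$ that fits every side slot of $\ell$.

Whenever a token $z$ fits a slot $(a,b)$, we include the arcs $(a,z)$ and $(z,b)$. The arcs between $z_{\ell,s}$ and the main slot are *main arcs* of $s$. Those between $z_{\ell,s}$ and its side slot are *idle arcs* of $s$. Those between $h_\ell$ and the side slot $(\ell,s)$ are *blank arcs* of $s$.

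The arcs entering the tokens of cell $\ell$ form the *gadget* $\Gamma_{2\ell-1}$, and the arcs leaving them form the gadget $\Gamma_{2\ell}$. Both gadgets offer the columns of the cell. Each has one main, one idle and one blank arc for every column it offers.

**The links.** For each column $s$, list the gadgets that offer it in order of index. For every two consecutive gadgets in this list, and for both of their orderings $(\Gamma,\Gamma')$, we insert a *link* $(\Gamma,\Gamma',s)$.

To insert it, take the blank arc $(a,b)$ of $s$ in $\Gamma$ and the idle arc $(a',b')$ of $s$ in $\Gamma'$. Add two new nodes $p,q$, and

- in $\Gamma$, replace $(a,b)$ by $(a,q)$, $(p,b)$ and $(p,q)$;
- in $\Gamma'$, replace $(a',b')$ by $(a',p)$, $(q,b')$ and $(q,p)$.

The first two arcs in each line are *pieces* of the original blank or idle arc. If an arc that we need has already been replaced, we use any one of its current pieces. An arc that has not been replaced is its own piece. Main arcs and the *link arcs* $(p,q),(q,p)$ are never replaced. Links are a variant of the exclusive-or gadgets used in Hamiltonian cycle reductions such as [6].

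This completes $D$. It has no loops or parallel arcs, and its node set $V$ has size $O(n\nu)$.

Give each node $v$ an *in-port* $v^-$ and an *out-port* $v^+$, so that an arc $(u,v)$ joins $u^+$ to $v^-$. All arcs at a given port lie in one gadget, and we assign the port to that gadget. Each gadget has equally many in-ports and out-ports. This is true in the skeleton, and a link adds one port of each kind to each of its two gadgets.

Consider an assignment vector $x$ supported on $D$. Write $y^\Gamma_s$ for its value on the main arc of $s$ in $\Gamma$. The degree equations say precisely the following:

- $\sum_s y_s^\Gamma=1$ in each gadget $\Gamma$;
- each idle piece of $s$ in $\Gamma$ has value $1-y^\Gamma_s$, and each blank piece has value $y^\Gamma_s$;
- each link $(\Gamma,\Gamma',s)$ has
$$x_{pq}=1-y_s^{\Gamma},\qquad x_{qp}=y_s^{\Gamma'}. \tag{3.1}$$

For $y\in Q(A)$, let $x(y)$ be the assignment vector with $y^\Gamma_s=y_s$ in every gadget. The map $y\mapsto x(y)$ is affine and injective. In $x(y)$ the two arcs of each link have total value 1.

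**Lemma 3.1.1** *The assignment vectors supported on $D$ that satisfy (1.2) are exactly the vectors $x(y)$ with $y\in Q(A)$. Each of them is feasible for the Subtour LP. If $y$ is integral, then $x(y)$ is a tour.*

**Proof:** By (3.1), constraint (1.2) at a link says that $y_s^{\Gamma'}\le y_s^\Gamma$. Both orderings are linked, so all gadgets that offer $s$ give it the same value $y_s$. The equations $\sum_s y^\Gamma_s=1$ then become $Ay=\mathbf 1$.

Conversely, fix $y\in Q(A)$. We must show that $x(y)$ sends at least one unit out of every non-empty proper node set.

Start with the skeleton. In each cell $\ell$, choose an offered column $s$ with probability $y_s$. Put $z_{\ell,s}$ in the main slot, $h_\ell$ in the side slot $(\ell,s)$, and the other tokens in their own side slots. Every slot receives one token, so the result is a tour. The average of these tours satisfies the cut constraints and has the prescribed values on the skeleton.

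Now insert the links one at a time. A link reroutes the $y_s$ units on $(a,b)$ along $a,q,p,b$, and the $1-y_s$ units on $(a',b')$ along $a',p,q,b'$. No cut that separates two old nodes loses value. Every other cut has $\{p\}$, $\{q\}$ or $\{p,q\}$ as one side, and has value 1 in each direction.

Finally, an integral solution of the Subtour LP is a tour. ∎

## 3.2 Deleting Nodes

We isolate the facts that the proof uses, so that we can apply it again in Chapter 4. The *port graph* of an assignment vector $x$ is the bipartite graph with an edge $u^+v^-$ whenever $x_{uv}>0$.

**Property 3.2.1 (Tracing Property)** *For each $U\subseteq V$ with $|U|\ge3$, let $R(U)$ be a set of assignment vectors on $U$. The family $R$ has the **tracing property** if the following hold whenever $|U|\ge4$ and $x\in R(U)$.*

(T1) *$x_{pq}+x_{qp}\le1$ for all distinct $p,q$.*

(T2) *Suppose that $x_{pq}+x_{qp}=1$, and that $e$ is a third arc with $x_e>0$. Then some assignment vector $w$ on $U$ has $w_e=1$ and $w_{pq}+w_{qp}=1$, and uses only $(p,q)$, $(q,p)$ and arcs in the support of $x$.*

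(T3) *If $v^-$ and $v^+$ lie in different components of the port graph of $x$, then $R(U-v)$ contains a shortcut of $x$ at $v$.*

If $P$ is a strong monotone asymmetric relaxation, then $R=P^\circ$ has this property by Lemmas 2.1.1 and 2.2.1. For the rest of this section, fix any family $R$ with the tracing property.

We delete only nodes of the following sets, which we call *junctions*:
$$J_{2\ell-1}=\{z_{\ell,s}: \ell \text{ offers } s\}\quad(1\le \ell\le L),\qquad J_{2\ell}=\{v_\ell\}\quad(1\le\ell<L).$$
A node of $J_k$ has its in-port in $\Gamma_k$ and its out-port in $\Gamma_{k+1}$. An arc between two junctions is always a main arc. There are at least four nodes that are not junctions, so the size condition in Property 3.2.1 will always hold.

A set $Z$ of junctions is *admissible* if it has at most one node in each $J_k$. A *$Z$-path* is a directed path of $D$ whose two ends are distinct and lie outside $Z$, and whose interior nodes lie in $Z$.

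A $Z$-path uses one arc from each of a run of consecutive gadgets, in increasing order. If $Z$ is admissible, the path is determined by its ends, because they fix its first and last gadgets and $Z$ fixes the nodes between. We therefore identify a $Z$-path from $i$ to $j$ with the arc $(i,j)$ on $V-Z$.

A *state* is a pair $(Z,x)$ such that $Z$ is admissible, $x\in R(V-Z)$ is supported on $Z$-paths, and the two arcs of each link have total value 1.

**Lemma 3.2.2** *Let $(Z,x)$ be a state, and let $v\notin Z$ be such that $Z+v$ is admissible. Then there is a state $(Z+v,x')$ with the following properties.*

(a) *Each $Z$-path that does not have $v$ as an end keeps its value.*

(b) *For each $Z$-path $e$ into $v$, $x_e$ is the total $x'$-value of the paths formed by following $e$ with a $Z$-path out of $v$. The corresponding statement holds for each $Z$-path out of $v$.*

**Proof:** Let $v\in J_k$. Since $Z$ misses $J_k$, no $Z$-path passes from $\Gamma_k$ to $\Gamma_{k+1}$. The port graph therefore has no edge between the first $k$ gadgets and the rest. So $v^-$ and $v^+$ are in different components, and (T3) supplies a shortcut $x'$ with coefficients $\lambda$.

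We have $\sum_j\lambda_{ij}=x_{iv}$ and $\sum_i\lambda_{ij}=x_{vj}$. If $\lambda_{ij}>0$, then $(i,v)$ and $(v,j)$ are $Z$-paths, so $(i,j)$ is a $(Z+v)$-path through $v$. Since $(Z+v)$-paths are determined by their ends, a path through $v$ never has the same ends as a $Z$-path. Thus old paths receive no extra value, and each new path $(i,j)$ has value exactly $\lambda_{ij}$. Link arcs are among the old paths. ∎

We refer to an application of this lemma as *deleting $v$*. We have no control over which shortcut is returned. The next two lemmas restrict the possibilities.

**Lemma 3.2.3** *Let $Z$ be admissible, and let $w$ be an assignment vector on $V-Z$ that is supported on $Z$-paths. For each arc $a$ of $D$, let $\hat w_a$ be the total value of the $Z$-paths containing $a$. Then $\hat w$ is an assignment vector on $V$.*

**Proof:** The degrees outside $Z$ are those of $w$. Let $v\in Z\cap J_k$, and consider the ports of $\Gamma_1,\dots,\Gamma_k$. Half of them are in-ports. Each node of $Z$ other than $v$ has both or neither of its ports among them, while $v$ has only its in-port. The nodes of $V-Z$ therefore have one more out-port than in-ports in these gadgets.

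Paths move only toward gadgets of higher index. So the paths that start in the first $k$ gadgets and end beyond them have total value 1. These are exactly the paths through $v$. ∎

Let $\Gamma$ offer $s$. An arc of $\Gamma$ *asserts* $s$ if it is the main arc of $s$. It *denies* $s$ if it is the main arc of another column, or an idle piece of $s$. An assignment vector on $D$ with value 1 on such an arc has $y^\Gamma_s=1$ in the first case and $y^\Gamma_s=0$ in the second. A path asserts or denies $s$ if one of its arcs does.

**Lemma 3.2.4** *In any state, a path that both asserts and denies the same column has value zero.*

**Proof:** Suppose that such a path $e$ has positive value, and let $s$ be the column. Choose an arc of $e$ asserting $s$ and an arc of $e$ denying $s$ that are as close together as possible. Let their gadgets be $\Gamma$ and $\Gamma'$, respectively.

Every arc strictly between them joins two junctions, and so is a main arc. If its gadget offered $s$, it would assert or deny $s$ and give a closer pair. Hence $\Gamma$ and $\Gamma'$ are consecutive among the gadgets offering $s$, and the link $(\Gamma,\Gamma',s)$ exists. Let $p,q$ be its nodes.

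The path $e$ has at least two arcs, so it is not a link arc. Apply (T2) to obtain $w$, and expand it to $\hat w$ by Lemma 3.2.3. The vector $\hat w$ has value 1 on every arc of $e$. Its parameters therefore satisfy $y^\Gamma_s=1$ and $y_s^{\Gamma'}=0$. By (3.1), $\hat w_{pq}=\hat w_{qp}=0$. This contradicts $w_{pq}+w_{qp}=1$. ∎

## 3.3 Integrality of Solutions

We now take a point outside the integer hull and choose deletions that preserve its violation of some valid inequality. Block $j$ carries the part of the inequality that belongs to row $j$.

**Lemma 3.3.1** *Let $R$ have the tracing property. If $y\in Q(A)$ and $x(y)\in R(V)$, then $y\in Q_I(A)$.*

**Proof:** Suppose not. Then some affine function is positive at $y$ and non-positive on $Q_I(A)$. If $Q_I(A)$ is empty, take the constant 1. Every column occurs in a row, and $\sum_{s\in S_1}y_s=1$ on $Q(A)$. We can therefore write the function on $Q(A)$ as
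$$\phi(y)=\sum_{j=1}^n\sum_{s\in S_j}\omega_{js}\,y_s .$$

Write the main slot of cell $(j,i)$ as $(v_{j,i},v_{j,i+1})$, and its token for column $s$ as $z_{j,i,s}$. Block $j$ runs from the post $u_j=v_{j,0}$ to the post $u_{j+1}=v_{j,n+1}$. We start in the state $(\emptyset,x(y))$. Below, $x(a,b)$ denotes the current value of the path from $a$ to $b$.

*Step 1: choosing a column for each row.* We perform $n$ rounds. In round $i$ we delete $v_{j,i}$ in every block $j$, choose one column $\sigma(i)\in S_i$, and delete $z_{j,i,\sigma(i)}$ in every block $j$. At most one token is deleted from each cell, so the deleted set stays admissible. We claim that the choices can be made so that, after round $i$,
$$\Phi_i=\sum_{j}\sum_{s\in S_j}\omega_{js}\;x(z_{j,0,s},\,v_{j,i+1})>0 .$$

Initially $\Phi_0=\phi(y)>0$. At the start of round $i$, the paths out of $v_{j,i}$ are the single main arcs to the tokens $z_{j,i,t}$ with $t\in S_i$. After the posts $v_{j,i}$ are deleted, Lemma 3.2.2 gives
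$$\sum_{t\in S_i}\ \Bigl(\sum_j\sum_{s\in S_j}\omega_{js}\;x(z_{j,0,s},\,z_{j,i,t})\Bigr)=\Phi_{i-1}>0 .$$
Let $\sigma(i)$ be a column $t$ whose term is positive.

Now delete $z_{j,i,t}$ for this $t$. The path into it from $z_{j,0,s}$ asserts $t$. A path out of it is either the main arc to $v_{j,i+1}$, or begins with an idle piece and so denies $t$. By Lemmas 3.2.2 and 3.2.4, the whole value of the path from $z_{j,0,s}$ continues to $v_{j,i+1}$. Doing this in every block gives $\Phi_i>0$.

*Step 2: one path per block.* After round $n$, the path from $z_{j,0,s}$ to $u_{j+1}$ asserts $s$ by its first arc. Unless $s=\sigma(j)$, it also denies $s$ in cell $(j,j)$, and so has value zero. Let $\mu_j$ be its value for $s=\sigma(j)$. Then
$$\sum_j\omega_{j,\sigma(j)}\,\mu_j=\Phi_n>0. \tag{3.2}$$

Delete $z_{j,0,\sigma(j)}$ in each block. A path into this token is either the main arc from $u_j$, or ends with an idle piece and so denies $\sigma(j)$. As before, the whole value $\mu_j$ passes to the path $\Pi_j$ from $u_j$ to $u_{j+1}$. Call the resulting state the *final state*.

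The path $\Pi_j$ consists of main arcs. For every row $i$, it asserts $\sigma(i)$ and denies all other columns of $S_i$.

*Step 3: the chosen columns form a solution.* By (3.2), some $\Pi_j$ has positive value. By Lemma 3.2.4 it denies no chosen column. Hence $\sigma(i)$ is the only chosen column in $S_i$, for every $i$. The indicator vector $y^*$ of the chosen columns therefore satisfies $Ay^*=\mathbf 1$, and
$$\sum_j\omega_{j,\sigma(j)}=\phi(y^*)\le0. \tag{3.3}$$

*Step 4: the values $\mu_j$ are equal.* Fix $j<n$. In the final state, consider any path out of $u_{j+1}$ other than $\Pi_{j+1}$. It first departs from $\Pi_{j+1}$ either at a post, along a different main arc, or at a deleted token, along an idle piece. In both cases it denies a chosen column. The path $\Pi_j$ asserts every chosen column.

Now delete $u_{j+1}$. By Lemmas 3.2.2 and 3.2.4, all the value of $\Pi_j$ must continue along $\Pi_{j+1}$. So the concatenation of these two paths receives value $\mu_j$.

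The same reasoning applies backward. Every path into $u_{j+1}$ other than $\Pi_j$ denies a chosen column, and $\Pi_{j+1}$ asserts them all. So the concatenation also has value $\mu_{j+1}$, and $\mu_j=\mu_{j+1}$.

We apply this argument to the final state separately for each $j$. All the $\mu_j$ are thus equal to one non-negative number, and (3.2) contradicts (3.3). ∎

Let $N=|V|$. Let $c_A$ give cost 1 to the arcs of $D$ and cost 2 to all other arcs. For a relaxation $P$, put
$$P_A=\{x\in P(V): c_A\cdot x\le N\}.$$
Suppose that $P$ is strong or is the Subtour LP. Then all degrees are at least those of a tour, so $c_A\cdot x\ge N$ on $P(V)$. Thus $P_A$ is a face of $P(V)$, possibly empty. It consists of the points of $P^\circ(V)$ that are supported on $D$.

**Theorem 3.3.2** *For every strong monotone relaxation $P$ of the asymmetric TSP,*
$$P_A=\{x(y):y\in Q_I(A)\}.$$
*For the Subtour LP, the same face is $\{x(y):y\in Q(A)\}$.*

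**Proof:** The second statement is Lemma 3.1.1. By that lemma and Lemma 2.1.1(b), each point of $P_A$ is $x(y)$ for some $y\in Q(A)$. Lemma 3.3.1, with $R=P^\circ$, gives $y\in Q_I(A)$. Conversely, integral points of $Q(A)$ give tours, and $P(V)$ is convex and contains all tours. ∎

# Chapter 4. The Symmetric Case

We use Karp's transformation from directed to undirected graphs [11]. The new difficulty is that an undirected shortcut might pair two incoming arcs or two outgoing arcs. We show that one branching step rules this out for the deletions we need.

## 4.1 Recovering the Directions

For an assignment vector $x$ on $U$, define an undirected vector $\tilde x$ whose nodes are the ports $U^\pm$. It has value $x_{uv}$ on $u^+v^-$ for $u\ne v$, value 1 on each *inner edge* $v^-v^+$, and value 0 elsewhere.

**Lemma 4.1.1** *Let $P$ be a strong monotone relaxation of the symmetric TSP. Then the family*
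$$R(U)=\{x: x \text{ is an assignment vector on } U,\ \tilde x\in P^\circ(U^\pm)\}$$
*has the tracing property.*

**Proof:** Let $x\in R(U)$. We begin with an observation. The coefficients of a shortcut at a node of degree 2 sum to 1. If the node is $v^-$ and its inner edge has value 1, then every pair used by the shortcut includes $v^+$. So the shortcut given by Lemma 2.2.1 just moves the other edges of $v^-$ over to $v^+$.

*(T1).* Shortcut $\tilde x$ at $p^-$ and then at $q^-$. The edge $p^+q^+$ now has value $x_{pq}+x_{qp}$. This is at most 1 by Lemma 2.1.1(b).

*(T2).* Use the same two shortcuts. The arcs other than $(p,q)$ and $(q,p)$ still correspond to distinct edges. Apply Lemma 2.1.1(c) to the edge corresponding to $e$. We obtain a fractional 2-matching within the current support that has value 1 on that edge, on $p^+q^+$, and on all remaining inner edges.

Read its values back as a vector $w$ on the arcs other than $(p,q)$ and $(q,p)$. Every node except $p$ and $q$ has indegree and outdegree 1. If $p$ and $q$ have indegrees $d_p$ and $d_q$, their outdegrees are $1-d_p$ and $1-d_q$. Total indegree equals total outdegree, so $d_p+d_q=1$. Setting $w_{pq}=d_p$ and $w_{qp}=d_q$ gives the required assignment vector.

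*(T3).* Shortcut $\tilde x$ at $v^-$ and then at $v^+$. Just before the second shortcut, $v^+$ has one unit of edges to out-ports and one unit of edges to in-ports.

Suppose that the second shortcut pairs two in-ports $a^-$ and $b^-$. By Lemma 2.1.1(c), the resulting support contains a fractional 2-matching $w$ with value 1 on $a^-b^-$ and on all inner edges.

Let $C$ be the component of $v^+$ in the port graph of $x$. Since $x$ is an assignment vector, $C$ has the same number $k$ of in-ports and out-ports. It contains $a^-$ and $b^-$, and by hypothesis it does not contain $v^-$. So its $k-1$ out-ports other than $v^+$ gained no edges in either shortcut.

Apart from its inner edge, each of these out-ports sends one unit of $w$ to the in-ports of $C$. Each in-port can take one such unit, and $a^-$ and $b^-$ can take none. Thus $k-1\le k-2$, which is impossible.

Hence every edge from $v^+$ to an in-port is paired with edges to out-ports. This uses up the edges to out-ports as well. No pair consists of $u^+$ and $u^-$ for the same $u$, since that edge already has value 1. The result is therefore $\tilde x'$ for a directed shortcut $x'$ of $x$ at $v$. ∎

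## 4.2 Integrality of Solutions

Let $G$ have three nodes $v^-,v^0,v^+$ for each node $v$ of $D$. Its edges are $v^-v^0$ and $v^0v^+$ for each $v$, and $u^+v^-$ for each arc $(u,v)$ of $D$. For $y\in Q(A)$, let $\xi(y)$ have value 1 on the edges at the nodes $v^0$, and the values of $x(y)$ on the other edges of $G$. Define $N$, $c_A$ and $P_A$ as in Section 3.3, with $G$ in place of $D$.

**Theorem 4.2.1** *For every strong monotone relaxation $P$ of the symmetric TSP,*
$$P_A=\{\xi(y):y\in Q_I(A)\}.$$
*For the Subtour LP, the same face is $\{\xi(y):y\in Q(A)\}$.*

**Proof:** In either relaxation, a point of the face has all degrees 2 and all values at most 1. It therefore has value 1 on both edges at each $v^0$. Its other values form an assignment vector $x$ supported on $D$.

Let $P$ be strong and monotone. Shortcutting the nodes $v^0$ one at a time can only produce $\tilde x$. So $x\in R(V)$ for the family of Lemma 4.1.1. By (T1) and Lemmas 3.1.1 and 3.3.1, $x=x(y)$ with $y\in Q_I(A)$. The reverse inclusion holds because $\xi(y)$ is a tour for integral $y$.

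For the Subtour LP, the subtour constraint on the six copies of two nodes $p,q$ gives (1.2). Hence $x=x(y)$ with $y\in Q(A)$.

It remains to check that every cut has value at least 2 in $\xi(y)$. If the cut contains no edge at a node $v^0$, this follows from Lemma 3.1.1. If it contains two such edges, it is immediate. If it contains exactly one, then the numbers of in-ports and out-ports on one side differ by one, so the other edges contribute at least 1. ∎

# Chapter 5. Lower Bounds

Sections 5.1 and 5.2 apply to both the symmetric and the asymmetric case.

## 5.1 The 1,2-TSP

**Theorem 5.1.1** *Let $P$ be a strong monotone relaxation. It is NP-hard to decide whether the value of $P$ on an $N$-node instance with costs 1 and 2 equals $N$.*

**Proof:** Deciding whether $Ay=\mathbf 1$ has a 0/1 solution is the Exact Cover problem, which is NP-complete [11]. The instance $c_A$ can be built in polynomial time. Its costs are positive and the feasible region is closed and non-negative, so the infimum defining its value is attained. The value therefore equals $N$ exactly when $P_A$ is non-empty. By Theorems 3.3.2 and 4.2.1, this happens exactly when $Q_I(A)$ is non-empty. ∎

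Unless P = NP, neither hypothesis can be dropped. The Subtour LP is monotone and can be solved in polynomial time. Its intersection with all the sets $F_e(V)$ is strong and can also be solved in polynomial time.

## 5.2 Size of Formulations

A *linear formulation of size $r$* expresses a set as an affine image of a polyhedron defined by $r$ inequalities and any number of equations. A *semidefinite formulation of size $r$* expresses it as an affine image of an affine section of the cone of $r\times r$ positive semidefinite matrices.

The correlation polytope is $\mathrm{COR}(k)=\operatorname{conv}\{bb^{\mathsf T}:b\in\{0,1\}^k\}$. We use two known results about it. The first sharpens a theorem of [5].

**Theorem 5.2.1 (Kaibel, Weltge [10]; Lee, Raghavendra, Steurer [12])** *Every linear formulation of $\mathrm{COR}(k)$ has size at least $1.5^k$. Every semidefinite formulation has size $2^{\Omega(k^{2/13})}$.*

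To apply these, let $A_k$ be the matrix of the following system, where $1\le i\le k$ in the first equation and $1\le i<j\le k$ in the others:
$$y_i+\bar y_i=1,\qquad y^{11}_{ij}+y^{10}_{ij}+\bar y_i=1,\qquad y^{11}_{ij}+y^{01}_{ij}+\bar y_j=1,\qquad y^{01}_{ij}+y^{00}_{ij}+y_i=1 .$$
Each choice of $y_1,\dots,y_k\in\{0,1\}$ extends to exactly one 0/1 solution, and that solution has $y^{11}_{ij}=y_iy_j$. All variables are affine functions of the $y_i$ and the $y_{ij}^{11}$. So $Q_I(A_k)$ is affinely isomorphic to $\mathrm{COR}(k)$. The matrix has $O(k^2)$ rows and non-zero entries, so its instance has $N=O(k^4)$ nodes.

**Theorem 5.2.2** *Let $P$ be a strong monotone relaxation. For infinitely many $N$ there is a set $V$ of $N$ nodes such that:*

(a) *every linear formulation of $P(V)$ has size $2^{\Omega(N^{1/4})}$;*

(b) *every semidefinite formulation of $P(V)$ has size $2^{\Omega(N^{1/26})}$;*

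(c) *every description of $P(V)$ by linear inequalities in the edge variables, with integer left-hand sides, has a left-hand coefficient of absolute value $2^{\Omega(N^{1/4})}$.*

**Proof:** Take the instance of $A=A_k$ with $k=4r+1$. Adding the equation $c_A\cdot x=N$ turns a formulation of $P(V)$ into a formulation of $P_A$ of the same size. This face is affinely isomorphic to $\mathrm{COR}(k)$, so (a) and (b) follow from Theorem 5.2.1.

For (c), suppose that all left-hand coefficients have absolute value at most $M$, where $M\ge1$. Add the non-negativity constraints, and keep only the strongest inequality for each left-hand side. The system is now finite. Together with the degree equations and the equations that set the edges of cost 2 to zero, it describes $P_A$.

The vertices of $P_A$ are tours, indexed by the sets $B=\{i:y_i=1\}$. The slack of an inequality at these vertices is a non-negative function of the form
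$$q(B)=q(\emptyset)+\sum_{i\in B}\alpha_i+\sum_{\{i,j\}\subseteq B}\beta_{ij}.$$
Each $\alpha_i$ is the difference of the left-hand side at two tours. It is therefore an integer of absolute value at most $2MN$.

Divide the $k$ indices into elements $g_0,\dots,g_r$ and triples $T_0,\dots,T_{r-1}$. Give $g_i$ weight $3^i$, and give each element of $T_i$ weight $-3^i$. The square of the total weight of $B$ is a non-negative linear function on $\mathrm{COR}(k)$. So the sets of weight zero are the vertices of a face. This face contains $\emptyset$ but not $\{g_0\}$.

Some inequality of the system is therefore tight on this face and not at $\{g_0\}$. Its slack $q$ has $q(\emptyset)=0$ and $\alpha_{g_0}\ge1$.

Fix $i<r$, and write $g=g_i$ and $g'=g_{i+1}$. For $t\in T_i$ we have $q(\{g,t\})=0$. Hence, for distinct $t,t'\in T_i$,
$$0\le q(\{g,t,t'\})=\beta_{tt'}-\alpha_g .$$
Also $q(\{g',t\})\ge0$ gives $\alpha_t+\beta_{g't}\ge-\alpha_{g'}$. The set $T_i\cup\{g'\}$ has weight zero, so
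$$0=\alpha_{g'}+\sum_{t\in T_i}(\alpha_t+\beta_{g't})+\sum_{\{t,t'\}\subset T_i}\beta_{tt'}\ \ge\ -2\alpha_{g'}+3\alpha_g .$$
Thus $\alpha_{g_{i+1}}\ge\frac32\alpha_{g_i}$ for each $i$, and $2MN\ge(3/2)^r$. Since $r=\Omega(N^{1/4})$, this proves (c). ∎

Part (c) places no limit on the number of inequalities. For example, once the 2-matching inequalities are added to the Subtour LP, no further family of valid inequalities with polynomially bounded integer coefficients can make the bound monotone.

## 5.3 An Inexact Example

One might suspect that a strong monotone relaxation must always return the optimal tour length. It need not.

**Theorem 5.3.1** *There is a strong monotone relaxation of the symmetric TSP whose value is below the optimal tour length on some instance with costs 1 and 2.*

**Proof:** Let $x^*$ have value $2/3$ on each edge of the Petersen graph $H$. On ten nodes, let $P(V)$ be the convex hull of the tours and all relabelings of $x^*$. On any other number of nodes, let it be the convex hull of the tours.

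The vector $x^*$ is the average of the 2-factors of $H$, so $P$ is strong. If the edges of $H$ cost 1 and all others cost 2, then $x^*$ costs 10. Every tour costs more, since $H$ is not Hamiltonian.

For monotonicity it suffices to show that, at each node $v$, some shortcut of $x^*$ is a convex combination of tours. Let $a,b,d$ be the neighbors of $v$. Take the shortcut with value $1/3$ on each of $ab$, $bd$ and $ad$.

Removing any node from $H$ leaves a Hamiltonian graph. A Hamiltonian cycle of $H-v$ uses none of the three new edges. A Hamiltonian cycle of $H-b$ passes through $a,v,d$, and replacing $v$ by $b$ gives a tour of $V-v$ that uses two of them.

Average these two tours, and then average over the automorphisms of $H$ that fix $v$. These automorphisms are transitive on the three new edges, on the six edges of $H-v$ that meet $\{a,b,d\}$, and on its remaining six edges. Each new edge thus receives $1/3$, and the degree equations give $2/3$ on all the others. This is the chosen shortcut. ∎

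# Chapter 6. Conclusions and Open Problems

Monotonicity and the strength of one branching step are each available from a polynomial-time relaxation. We have shown that a convex relaxation with both contains the integer hull of every set partitioning system as a face, on polynomially many nodes. Unless P = NP, the monotonicity theorems of [18] therefore extend to no polynomial-time convex relaxation that dominates one branching step.

Our results leave open the relaxations that improve on the Subtour LP without being strong. The symmetric Subtour LP is exact on at most five nodes. Is there a polynomial-time monotone relaxation that dominates it and is exact on six? Our proof does not settle this, since Lemma 3.2.4 branches on an edge that represents a path of unbounded length.

Theorem 5.1.1 concerns exact evaluation and exact monotonicity. The paths followed in Lemma 3.3.1 may have exponentially small value, so the argument gives no hardness of approximation. Can some strong monotone relaxation be approximated within $1+\varepsilon$ in polynomial time for every fixed $\varepsilon>0$?

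Finally, Lemma 2.2.1 needs a feasible region that is independent of the costs. We do not know whether a polynomial-time lower bound of some other kind can be monotone and dominate the minimum 2-factor.
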